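\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SCap}{\mathrm{Cap}}
\newcommand{\Ball}{\mathrm{Ball}}

\begin{document}

\title[Rearrangement under a Ricci curvature bound]{A Rearrangement Inequality on High-Dimensional Manifolds of Positive Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 53C21; Secondary 60D05, 58J65}
\keywords{isoperimetric inequality, Riesz rearrangement, Ricci curvature, coupling, high-dimensional geometry}

\begin{abstract}
Let $M$ be a closed $n$-dimensional Riemannian manifold with Ricci curvature at least $n-1$ and normalized volume, and let $A,B\subseteq M$ have prescribed measures. How small can the measure of the pairs in $A\times B$ at distance at most $\omega$ be? On the round sphere the minimum is attained by two opposite caps. We show that these caps give a lower bound on every such $M$, up to a factor $1-n^{-2}$ and an increase of $\omega$ by $O(\sqrt{\log n/n})$, uniformly in $A$, $B$ and $\omega$. In particular, the theorem of Barnes, \"Ozg\"ur and Wu on the intersection of a set with a random cap holds under the Ricci bound alone. We also prove, in every dimension $n\ge2$, an entropic version of the spherical law of cosines, which is sharp as $n\to\infty$. The main tool is an exact coupling of two Brownian motions that imitates a rotation of Gaussian vectors.
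\end{abstract}

\maketitle

\section{Introduction}

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n\geq 2$ with
$$\mathrm{Ric}\geq n-1 .$$
We write $d$ for its distance, $\Ball(y,r)$ for a closed ball, and $\mu$ for the volume measure normalized so that $\mu(M)=1$. By Myers's theorem, $d\le\pi$. All sets are Borel and all logarithms are natural. The model for $M$ is the unit sphere $\Sph^n$, with geodesic distance $\angle$, Haar probability measure $\sigma$, and caps $\SCap(z,\theta)$. Let
$$v(\theta)=\sigma(\SCap(z,\theta)),$$
with $v=0$ on $(-\infty,0]$ and $v=1$ on $[\pi,\infty)$. Extending the terminology of \cite{BOW}, a set $A\subseteq M$ has \emph{effective angle} $\theta\in[0,\pi]$ if $\mu(A)=v(\theta)$.

Two classical theorems compare $M$ with the sphere. The first concerns neighborhoods of sets \cite[Appendix C]{gromov}, \cite{CM}, and the second concerns balls \cite{petersen}.

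\begin{proposition}[L\'evy--Gromov Inequality]\label{P:LG}
If $A\subseteq M$ has effective angle $\theta>0$, then for every $r>0$ the open $r$-neighborhood of $A$ has measure at least $v(\theta+r)$.
\end{proposition}

\begin{proposition}[Bishop--Gromov Inequality]\label{P:BG}
For every $y\in M$ and $\omega\ge0$ we have $\mu(\Ball(y,\omega))\geq v(\omega)$.
\end{proposition}

Both give information about the measure of close pairs,
$$N_M(A,B,\omega)=(\mu\otimes\mu)\big(\{(x,y)\in A\times B: d(x,y)\leq\omega\}\big).$$
Let $N(\theta_1,\theta_2,\omega)$ be the value of this quantity on $\Sph^n$ for two caps of angles $\theta_1,\theta_2$ with antipodal poles. Suppose that $A$ and $B$ have effective angles $\theta_1$ and $\theta_2$. Proposition~\ref{P:LG} shows that $N_M$ is positive whenever $N$ is, and Proposition~\ref{P:BG} shows that $N_M\geq N$ when $A=M$. On the sphere itself, a single inequality contains both facts.

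\begin{proposition}[Rearrangement on the Sphere]\label{P:BT}
If $A,B\subseteq\Sph^n$ have effective angles $\theta_1,\theta_2$, then $N_{\Sph^n}(A,B,\omega)\geq N(\theta_1,\theta_2,\omega)$ for all $\omega\ge0$.
\end{proposition}

This is the Riesz rearrangement inequality of Baernstein and Taylor \cite{BT}, applied to $A$, $-B$ and the radius $\pi-\omega$. Barnes, \"Ozg\"ur and Wu \cite{BOW} deduced from that inequality that a subset of a high-dimensional sphere meets a random cap in about as much measure as a cap of the same size would, or more. A version of their result was the key step in the solution of Cover's relay channel problem in the Gaussian case \cite{WBO}. The proof of Proposition~\ref{P:BT} uses the reflections of the sphere, and so it leaves open whether this phenomenon is caused by symmetry or by curvature.

Our main result shows that in high dimensions Ricci curvature is enough. Set
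$$\eta_n=30\sqrt{\frac{\log n}{n-1}}\;.$$

\begin{theorem}\label{T:main}
Let $M$ be closed, connected and $n$-dimensional, with $\mathrm{Ric}\geq n-1$. For all sets $A,B\subseteq M$, with effective angles $\theta_1,\theta_2$, and all $\omega\geq0$,
$$N_M(A,B,\omega+\eta_n)\geq(1-n^{-2})\,N(\theta_1,\theta_2,\omega).$$
\end{theorem}

The sets are unrestricted. Their measures may be exponentially small or exponentially close to one, and the error terms do not change. The layer-cake decomposition gives the same inequality for functions: if $f,g\geq0$ on $M$, and $k\geq0$ is nonincreasing, then
$$\iint f(x)g(y)\,k\big((d(x,y)-\eta_n)_+\big)\,d\mu\,d\mu\geq(1-n^{-2})\iint f^*(x)g_*(y)\,k(\angle(x,y))\,d\sigma\,d\sigma .$$
Here $f^*$ and $g_*$ are the symmetric decreasing rearrangements on $\Sph^n$ about two antipodal poles. Taking $B$ to be the set of centers whose balls meet $A$ too little, we obtain the following.

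\begin{corollary}\label{C:random}
Let $M$ be as in Theorem~\ref{T:main}, and let $A\subseteq M$ have effective angle $\theta$. Let $z_0,y_0\in\Sph^n$ have $\angle(z_0,y_0)=\alpha\in[\pi/2,\pi)$, and suppose that $V=\sigma(\SCap(z_0,\theta)\cap\SCap(y_0,\omega))$ is positive. If $Y$ has law $\mu$, then
$$\PP\Big(\mu\big(A\cap\Ball(Y,\omega+2\eta_n)\big)>(1-n^{-1})V\Big)\geq1-n^{-3}\,v(\pi-\alpha).$$
\end{corollary}

For $\alpha=\pi/2$ this is the main theorem of \cite{BOW}, with explicit errors and with $M$ in place of the sphere. For fixed $\alpha>\pi/2$ the failure probability is exponentially small.

Theorem~\ref{T:main} says something only when $\eta_n<\pi$, which requires $n$ to be several hundred. We do not know whether its error terms can be removed, and we use Proposition~\ref{P:LG} in its proof. Our second result is an entropic counterpart that is informative in all dimensions. Write $H(\nu)$ for the relative entropy of $\nu$ with respect to $\mu$, and $I(X;Y)$ for mutual information. Define $\Omega\in[0,\pi]$ by
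\begin{equation}\label{E:Omega}
\cos\Omega(\theta_1,\theta_2,\varphi)=\sin\theta_1\sin\theta_2\cos\varphi-\cos\theta_1\cos\theta_2 .
\end{equation}
By the law of cosines, $\Omega$ is the distance between a point at angle $\theta_1$ from the north pole and a point at angle $\theta_2$ from the south pole, when their longitudes differ by $\varphi$.

\begin{theorem}\label{T:cosines}
Let $M$ be as in Theorem~\ref{T:main}, and let $\theta_1,\theta_2,\varphi\in(0,\pi/2]$. If $\nu_1,\nu_2$ are probability measures on $M$ with $H(\nu_i)\leq-n\log\sin\theta_i$, then they have a coupling $(X,Y)$ such that
$$I(X;Y)\leq-n\log\sin\varphi\quad\text{and}\quad\big(\EE\, d(X,Y)^2\big)^{1/2}\leq\sqrt{\frac{n}{n-1}}\;\Omega(\theta_1,\theta_2,\varphi).$$
\end{theorem}

In words, the two entropies play the part of two sides of a triangle, and the mutual information plays the part of the angle between them. The bound is asymptotically attained on the sphere, as we check in Section~\ref{S:cos}. Comparison theorems for triangles, such as Toponogov's, require a bound on sectional curvature, whereas this one needs only a bound on Ricci curvature. When $\varphi=\pi/2$, the points $X$ and $Y$ are independent and $\Omega=\arccos(-\cos\theta_1\cos\theta_2)$. For $\theta_1,\theta_2$ near $\pi/2$, this exceeds $\pi/2$ by about the \emph{product} of $\pi/2-\theta_1$ and $\pi/2-\theta_2$. Concentration of measure and the triangle inequality give their sum.

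The closest earlier work is of two kinds. For Gaussian and spherical measures, the intersection estimate and its applications have been developed through reverse hypercontractivity \cite{LO} and through optimal transport under an information constraint \cite{BWO}; see also \cite{LMSY} for the concentration of such intersections. From Bai, Wu and \"Ozg\"ur \cite{BWO} we take the idea of coupling two measures by composing a transport with a noise step. Their inequalities concern the Gaussian and spherical analogues of the case $\nu_2=\mu$ of Theorem~\ref{T:cosines}. On manifolds, the limiting case $\nu_2=\mu$, $\varphi\to0$ is the dimensional Talagrand inequality of Erbar, Kuwada and Sturm \cite{EKS}. Symmetrization is known to compare the heat flow of $M$ with that of the sphere \cite{berard}, and there are refinements of Proposition~\ref{P:BG} for the average volume of a ball \cite{BF}. We are not aware of an earlier comparison of $N_M$ with $N$ for general sets under a Ricci bound.

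One might hope to import Proposition~\ref{P:BT} through a measure-preserving contraction $\Sph^n\to M$. Such a map would force each eigenvalue of $M$ to be at least the corresponding eigenvalue of $\Sph^n$ \cite{milman}. This fails for the Einstein product $\Sph^k\times\Sph^k$, $k\ge2$, whose first nonzero eigenvalue has multiplicity $n+2$ and is less than $2(n+1)$. The comparison of heat flows does not suffice directly either, because the heat kernel of $M$ is not a function of the distance. We instead build, inside $M$, a substitute for the point at which a geodesic between two opposite caps crosses the equator.

\section{Heat Flow on the Manifold}

Our main tool is a rule for adding angles along the heat flow. Put
$$K=n-1,\qquad\kappa=\sqrt{n/K},\qquad\delta=n^{-3},\qquad\lambda=\sqrt{6\log n/K},$$
so that $e^{-K\lambda^2/2}=\delta$ and $12\lambda\leq\eta_n$. Let $P_t=e^{t\Delta}$ be the heat semigroup, and let $p_t(x,y)$ be its kernel with respect to $\mu$. We measure time by an angle $\varphi\in[0,\pi/2]$:
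$$\tau(\varphi)=-\frac{\log\cos\varphi}{K},\qquad T_\varphi=P_{\tau(\varphi)},\qquad Q_\varphi(dx,dy)=\mu(dx)\,T_\varphi(x,dy).$$
The measure $Q_\varphi$ is symmetric and depends weakly continuously on $\varphi$. It moves from the diagonal coupling at $\varphi=0$ to $\mu\otimes\mu$ at $\varphi=\pi/2$.

We use the following known facts.
\begin{enumerate}
\item[(F1)] The Hodge heat semigroup $\vec P_t$ on $1$-forms satisfies $\vec P_t\,df=dP_tf$. Its smooth kernel with respect to $\mu$ satisfies $\|\vec p_t(x,y)\|_{\mathrm{op}}\leq e^{-Kt}p_t(x,y)$ \cite{HSU,hsu}.
\item[(F2)] If $r=d(p,\cdot)$, then $\Delta(r^2/2)\leq1+(n-1)\,r\cot r$ in the sense of distributions \cite{petersen}.
\item[(F3)] A smooth positive probability density $w$ satisfies the dimensional logarithmic Sobolev inequality \cite[Section 6.8]{BGL}
$$\int\frac{|\nabla w|^2}{w}\,d\mu\geq nK\big(e^{2H(w\mu)/n}-1\big).$$
\item[(F4)] If $F$ is $1$-Lipschitz and $Z\sim T_\varphi(y,\cdot)$, then $\PP(F(Z)>\EE F(Z)+r)\leq e^{-Kr^2/2}$ for $r\ge0$ \cite[Sections 5.4 and 5.5]{BGL}.
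\item[(F5)] If $H(\nu)\leq-n\log\sin\theta$ with $\theta\in(0,\pi/2]$, then the quadratic Wasserstein distance satisfies $W_2(\nu,\mu)\leq\kappa(\pi/2-\theta)$ \cite{EKS}.
\item[(F6)] Let $L_u=\sum a_{ij}(u,x)\partial_{ij}+\sum b_i(u,x)\partial_i$ on $\mathbb R^m$, $0\le u\le1$, have bounded Borel coefficients, with $(a_{ij})$ positive semidefinite. If a weakly continuous family of probability measures $q_u$ solves $\partial_uq_u=L_u^*q_u$ weakly, then the martingale problem for $L_u$ has a continuous solution whose law at each time $u$ is $q_u$ \cite{figalli,trevisan}.
\end{enumerate}

\begin{theorem}[Addition of Angles]\label{T:add}
Let $\varphi_1,\varphi_2\geq0$ with $\varphi_1+\varphi_2\leq\pi/2$. There are random points $X,Z,Y$ of $M$ such that
$$(X,Z)\sim Q_{\varphi_1},\qquad(Y,Z)\sim Q_{\varphi_2},\qquad(X,Y)\sim Q_{\varphi_1+\varphi_2}.$$
\end{theorem}

For example, two Brownian motions that start at a common point of law $\mu$ can be made exactly independent at the finite time $\tau(\pi/4)$. In Gauss space the corresponding triple is
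$$X=Z\cos\varphi_1+W\sin\varphi_1,\qquad Y=Z\cos\varphi_2-W\sin\varphi_2,$$
with $Z,W$ independent standard Gaussian vectors. This is the rotation used by Maurey and Pisier \cite{pisier} and by Kindler and O'Donnell \cite{KO}. On $M$ there is no map $W\mapsto-W$ to use. Instead we correlate the two motions negatively through the heat kernel on $1$-forms, which takes the place of the parallel transport in classical couplings such as \cite{kendall}.

\begin{proof}
The claim is trivial if one of the angles is zero, so assume that both are positive. For $u\in[0,1]$ define $\psi_i(u)\in[0,\varphi_i]$ by
$$\tan\psi_i(u)=u\tan\varphi_i,$$
and put $\psi=\psi_1+\psi_2$, $s_i=\tau(\psi_i)$ and $s=\tau(\psi)$. For $0<u<1$ we have $0<s<\infty$ and $\psi_i'=u^{-1}\sin\psi_i\cos\psi_i$. Therefore
\begin{align}
Ku\,s_i'&=\sin^2\psi_i,\label{E:si}\\
Ku\,s'&=\frac{\sin^2\psi\,\cos(\psi_1-\psi_2)}{\cos\psi}
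=\sin^2\psi_1+\sin^2\psi_2+\frac{2\sin\psi_1\sin\psi_2}{\cos\psi}.\label{E:s}
\end{align}
The last equality follows from the two identities
\begin{align*}
\cos(\psi_1-\psi_2)&=\cos\psi+2\sin\psi_1\sin\psi_2,\\
\sin^2\psi&=\sin^2\psi_1+\sin^2\psi_2+2\sin\psi_1\sin\psi_2\cos\psi .
\end{align*}

Let $\Sigma_u(x,y)=e^{Ks}\,\vec p_s(x,y)/p_s(x,y)$. By (F1), this is a linear map $T_y^*M\to T_x^*M$ of norm at most one. For a smooth function $F$ on $M\times M$, let $D_uF$ be the contraction of the mixed differential $d_xd_yF$ with $\Sigma_u$. Thus
$$D_u(f\otimes g)(x,y)=\langle df(x),\Sigma_u(x,y)\,dg(y)\rangle .$$
For $0<u<1$ consider the operator
$$L_u=\frac1{Ku}\Big(\sin^2\psi_1\,\Delta_x+\sin^2\psi_2\,\Delta_y-2\sin\psi_1\sin\psi_2\,D_u\Big).$$
Its second-order part is positive semidefinite because $\|\Sigma_u\|_{\mathrm{op}}\leq1$. Its coefficients are bounded because $\sin\psi_i\leq u\tan\varphi_i$.

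We claim that $q_u=Q_{\psi(u)}$ solves the forward equation for $L_u$. For smooth $f$ and $g$, (F1) and integration by parts give
$$\int D_u(f\otimes g)\,dq_u=e^{Ks}\int\langle df,dP_sg\rangle\,d\mu=-\frac1{\cos\psi}\int\Delta f\,P_sg\,d\mu .$$
The functions $\Delta f\otimes g$ and $f\otimes\Delta g$ both have $q_u$-integral $\int\Delta f\,P_sg\,d\mu$. Hence, by \eqref{E:s},
$$\int L_u(f\otimes g)\,dq_u=s'\int\Delta f\,P_sg\,d\mu=\frac{d}{du}\int f\otimes g\,dq_u .$$
Finite sums of products are dense in $C^2(M\times M)$, so the integrated form of this identity holds for all smooth test functions.

Embed $M\times M$ smoothly in some $\mathbb R^m$. Then $L_u$ acts on restrictions of functions on $\mathbb R^m$ as an operator of the type in (F6), whose coefficients we set to zero off $M\times M$. We obtain a continuous process $(X_u,Y_u)$ in $M\times M$ that solves the martingale problem for $L_u$ and has law $q_u$ at time $u$. In particular $X_0=Y_0=:Z$ has law $\mu$, and $(X_1,Y_1)\sim Q_{\varphi_1+\varphi_2}$.

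On functions of $x$ alone, $L_u$ acts as $s_1'\Delta$, by \eqref{E:si}. If $\Delta f=-\ell f$, the martingale property gives a linear differential equation for $\EE[f(X_u)\mid Z]$, whose solution is $e^{-\ell s_1(u)}f(Z)$. Eigenfunctions span a dense subspace of $C(M)$, so $X_1$ has conditional law $T_{\varphi_1}(Z,\cdot)$. In the same way $Y_1$ has conditional law $T_{\varphi_2}(Z,\cdot)$. Take $X=X_1$ and $Y=Y_1$.
\end{proof}

We also need to know how far the heat flow moves and how widely it spreads. Both are described by the hypotenuse of a spherical right triangle,
$$h(\varphi,r)=\arccos(\cos\varphi\cos r),\qquad\varphi,r\in[0,\pi/2].$$
This function is nondecreasing and $1$-Lipschitz in each variable. It is also convex in $r$, since $\partial_r^2h=(1-(\partial_rh)^2)\cot h$ for $\varphi>0$, and $h(0,r)=r$.

\begin{lemma}\label{L:pyth}
Let $\varphi,r\in[0,\pi/2]$.
\begin{enumerate}
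\item[(a)] Suppose that $\EE\,d(X,X')^2\leq\kappa^2r^2$, and that $Z$ has law $T_\varphi(X',\cdot)$ given $(X,X')$. Then $\EE\,d(X,Z)^2\leq\kappa^2h(\varphi,r)^2$.
\item[(b)] If $d(x,x')\leq r+r'$ with $r'\ge0$, and $Z\sim T_\varphi(x',\cdot)$, then
$$\PP\big(d(x,Z)>h(\varphi,r)+r'+2\lambda\big)\leq\delta .$$
\end{enumerate}
\end{lemma}

\begin{proof}
The function $G(w)=\sqrt w\cot\sqrt w$ is concave on $[0,\pi^2)$, because its Taylor coefficients after the first are negative. Since $G(0)=1$, we have $1+(n-1)G(w)\leq nG(w/\kappa^2)$. Let $Z_t$ have conditional law $P_t(X',\cdot)$, and put $w(t)=\kappa^{-2}\EE\,d(X,Z_t)^2$. By (F2) and Jensen's inequality, $w'\leq2KG(w)$ for $t>0$. This says that
$$\frac d{dt}\cos\sqrt w\geq-K\cos\sqrt w .$$
Hence $\cos\sqrt{w(t)}\geq e^{-Kt}\cos r$, which is (a). The case $\varphi=\pi/2$ follows by letting $t\to\infty$.

For (b), choose $p$ on a shortest path from $x$ to $x'$ with $d(x,p)\leq r'$ and $d(p,x')\leq r$. By (a),
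$$\EE\,d(p,Z)\leq\kappa h(\varphi,r)\leq h(\varphi,r)+\pi/(4K)\leq h(\varphi,r)+\lambda .$$
Now apply (F4) to $d(p,\cdot)$.
\end{proof}

The next proof differentiates a norm whose exponent varies in time. This is Gross's method, used with a dimensional inequality as in \cite{BCL}.

\begin{lemma}\label{L:spread}
Let $\varphi\in(0,\pi/2)$.
\begin{enumerate}
\item[(a)] For every $y\in M$ we have $H(T_\varphi(y,\cdot))\leq-n\log\sin\varphi$.
\item[(b)] Assume $\lambda\leq\pi/12$. Let $\beta\in[0,\pi/2)$, and let $\nu$ be a probability measure with $(\sin^n\beta)\,\nu\leq\mu$. If $\nu T_\varphi(E)\geq\delta$, then
$$\mu(E)^{1/n}\geq\sin\big(h(\varphi,\beta)-3\lambda\big).$$
\end{enumerate}
\end{lemma}

Note that $\beta=0$ in (b) allows $\nu$ to be a point mass.

\begin{proof}
Let $\nu$ and $\beta$ be as in (b), with no assumption yet on $\lambda$. Let $\rho_t$ be the density of $\nu P_t$. For $q>1$ put
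$$R=\frac1{q-1}\log\int\rho_t^q\,d\mu,\qquad w=\frac{\rho_t^q}{\int\rho_t^q\,d\mu},\qquad H=H(w\mu).$$
Direct differentiation gives
$$\partial_tR=-\frac1q\int\frac{|\nabla w|^2}{w}\,d\mu,\qquad\partial_qR=\frac{H-R}{q(q-1)} .$$
The R\'enyi divergence $R$ is nonnegative and nondecreasing in $q$, so $H\geq R\geq0$. It follows from (F3) that
$$\int\frac{|\nabla w|^2}{w}\,d\mu\geq nK(e^{2R/n}-1)+2K(H-R).$$
Fix $\epsilon>0$ and take $q=1+\epsilon e^{2Kt}$. The terms containing $H-R$ then cancel, and
$$\frac d{dt}\big(1-e^{-2R/n}\big)\leq-\frac{2K}{q}\big(1-e^{-2R/n}\big).$$
Since $\rho_t\sin^n\beta\leq1$, we have $1-e^{-2R/n}\leq\cos^2\beta$ at all positive times. Integrating up to $t=\tau(\varphi)$ gives
$$1-e^{-2R/n}\leq\cos^2\beta\;\frac{\cos^2\varphi+\epsilon}{1+\epsilon}\leq\cos^2\beta\,(\cos^2\varphi+\epsilon\sin^2\varphi).$$
Write $h=h(\varphi,\beta)$. As $\sin\varphi\leq\sin h$, we obtain
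\begin{equation}\label{E:renyi}
e^{-2R/n}\geq(1-\epsilon\cos^2\beta)\sin^2h .
\end{equation}
Relative entropy is at most $R$, so taking $\beta=0$ and $\epsilon\to0$ proves (a).

For (b), H\"older's inequality gives $\delta\leq(\mu(E)e^R)^{(q-1)/q}$, where $q/(q-1)=1+\epsilon^{-1}\cos^2\varphi$. Choose $\epsilon=\lambda\cos\varphi/\cos\beta$. Using $\delta^{2/n}\geq e^{-\lambda^2}$ and \eqref{E:renyi}, we find
$$\mu(E)^{2/n}\geq(1-\lambda\cos h)\,e^{-\lambda^2-\lambda\cos h}\sin^2h\geq(1-\lambda^2-2\lambda\cos h)\sin^2h .$$
There is nothing to prove if $h\leq3\lambda$. Otherwise $\sin(h-3\lambda)/\sin h$ lies in $[0,1]$, so its square is at most
$$\cos3\lambda-\cot h\,\sin3\lambda\leq1-\lambda^2-2\lambda\cos h .$$
Here we used $3\lambda\leq\pi/4$. This proves (b).
\end{proof}

\section{Proof of Theorem~\ref{T:cosines}}\label{S:cos}

We first describe a coupling that will serve for both theorems. Let $\theta_1,\theta_2,\varphi\in[0,\pi/2]$. On $\Sph^2$, take a point of longitude $0$ at angle $\theta_1$ from the north pole, and a point of longitude $\varphi$ at angle $\theta_2$ from the south pole. They are joined by a shortest arc inside the lune between these longitudes, and this arc meets the equator at some longitude $\varphi_1\in[0,\varphi]$. With $\varphi_2=\varphi-\varphi_1$, its two parts are hypotenuses of right triangles, so
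\begin{equation}\label{E:split}
\Omega(\theta_1,\theta_2,\varphi)=h(\varphi_1,\pi/2-\theta_1)+h(\varphi_2,\pi/2-\theta_2).
\end{equation}
Let $(X',Z,Y')$ be the triple given by Theorem~\ref{T:add} for $\varphi_1,\varphi_2$. Suppose that $k_1,k_2$ are Markov kernels with $\mu k_i=\nu_i$. Given the triple, draw
\begin{equation}\label{E:coupling}
X\sim k_1(X',\cdot)\quad\text{and}\quad Y\sim k_2(Y',\cdot)\quad\text{independently.}
\end{equation}
Then $X\sim\nu_1$ and $Y\sim\nu_2$. The point $Z$ has law $T_{\varphi_1}(X',\cdot)$ given $(X,X')$, and it has law $T_{\varphi_2}(Y',\cdot)$ given $(Y,Y')$.

To prove Theorem~\ref{T:cosines}, choose $k_i$ by disintegrating an optimal coupling for $W_2(\mu,\nu_i)$. By (F5) and Lemma~\ref{L:pyth}(a),
$$\big(\EE\,d(X,Z)^2\big)^{1/2}\leq\kappa h(\varphi_1,\pi/2-\theta_1),\qquad\big(\EE\,d(Y,Z)^2\big)^{1/2}\leq\kappa h(\varphi_2,\pi/2-\theta_2).$$
Minkowski's inequality and \eqref{E:split} give the required bound on the distance. Since $(X',Y')\sim Q_\varphi$, the data processing inequality and Lemma~\ref{L:spread}(a) give
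$$I(X;Y)\leq I(X';Y')=\int H(T_\varphi(x,\cdot))\,\mu(dx)\leq-n\log\sin\varphi .$$
For $\varphi=\pi/2$ both informations are zero. \qed

\medskip
We record two bounds on caps. The density of $v$ is proportional to $\sin^{n-1}t$, and for $\theta\in[0,\pi/2]$ we have
\begin{equation}\label{E:cap}
\frac{\sin^n\theta}{\pi n}\leq v(\theta)\leq\sin^n\theta .
\end{equation}
The lower bound follows by inserting a factor $\cos t$ in the integral. The upper bound follows from the substitution $\sin t=y\sin\theta$.

\begin{remark}
Theorem~\ref{T:cosines} is sharp as $n\to\infty$, for fixed $\theta_1,\theta_2<\pi/2$ and fixed $\varphi$. On $\Sph^n$ let $\nu_i$ be uniform on two opposite caps of measures $\sin^n\theta_i$. By \eqref{E:cap} their angles are $\theta_i+o(1)$. Let $\psi$ be the angle between the projections of $X$ and $Y$ to the equatorial hyperplane, and put $W=(\cos\psi)_+$.

Under $\nu_1\otimes\nu_2$, the bound \eqref{E:cap} on $\Sph^{n-1}$ gives $\EE(1-W^2)^{-(n-2)/2}\leq n-1$. For an arbitrary coupling, the variational formula for entropy and Jensen's inequality then give
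$$-\tfrac{n-2}2\log\big(1-(\EE W)^2\big)\leq I(X;Y)+\log(n-1).$$
So $I(X;Y)\leq-n\log\sin\varphi$ forces $\EE W\leq\cos\varphi+o(1)$, and hence $\EE\cos\angle(X,Y)\leq\cos\Omega+o(1)$. As $\cos\sqrt w$ is convex on $[0,\pi^2]$, we conclude that $(\EE\angle(X,Y)^2)^{1/2}\geq\Omega-o(1)$.
\end{remark}

\section{Proof of Theorem~\ref{T:main}}

For $0\leq r\leq t\leq\pi/2$ we have $\sin(t-r)\leq\sin t\cos r\leq e^{-r^2/2}\sin t$. Applying this to the density of $v$ shows that
\begin{equation}\label{E:shift}
v(\theta-\lambda)\leq\delta\,v(\theta)\quad(0\le\theta\leq\pi/2),\qquad v(\pi/2+\lambda)\geq1-\delta .
\end{equation}

If $\lambda>\pi/12$, then $\eta_n>\pi$, so $N_M(A,B,\omega+\eta_n)=\mu(A)\mu(B)$ and the theorem is trivial. It is also trivial if $A$ or $B$ is null. We therefore assume that $\lambda\leq\pi/12$, which forces $n>100$, and that both sets have positive measure. We will prove the inequality with $12\lambda$ in place of $\eta_n$. The same bound on the sine gives
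\begin{equation}\label{E:gain}
\sin^n(\psi+\lambda)\geq\frac{\sin\lambda}{\delta}\,\sin^{n-1}\psi\geq4\sin^{n-1}\psi\qquad(0\leq\psi\leq\pi/2-\lambda).
\end{equation}

The coupling of Section~\ref{S:cos} yields the following estimate. We write $\mu_A=\mu(\cdot\cap A)/\mu(A)$.

\begin{lemma}\label{L:count}
Suppose that the effective angles of $A$ and $B$ are at least $\alpha_1$ and $\alpha_2$, where $\alpha_1,\alpha_2\in[0,\pi/2]$. Then
$$\frac{N_M\big(A,B,\Omega(\alpha_1,\alpha_2,\varphi)+8\lambda\big)}{\mu(A)\mu(B)}\geq
\begin{cases}1-4\delta&\text{if }\varphi=\pi/2,\\[2pt]\frac14\sin^n(\varphi-3\lambda)&\text{if }3\lambda\leq\varphi<\pi/2.\end{cases}$$
\end{lemma}

\begin{proof}
Put $r=\pi/2-\alpha_1+2\lambda$, and let $S_r$ be the closed $r$-neighborhood of a closed set $S$. If $\mu_A(S)>\delta$, then by \eqref{E:shift} the effective angle of $S$ is positive and at least $\alpha_1-\lambda$. Proposition~\ref{P:LG} then gives $\mu(S_r)\geq v(\pi/2+\lambda)\geq1-\delta$. Thus $\mu_A(S)\leq\mu(S_r)+\delta$ for every closed $S$.

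By Strassen's theorem \cite{strassen}, this condition gives a coupling of $\mu$ and $\mu_A$ in which the distance exceeds $r$ with probability at most $\delta$. Let $k_1$ be its kernel, and construct $k_2$ in the same way from $B$ and $\alpha_2$.

Form the coupling \eqref{E:coupling} for the angles $\alpha_1,\alpha_2,\varphi$. By Lemma~\ref{L:pyth}(b), each of the inequalities
$$d(X,Z)\leq h(\varphi_1,\pi/2-\alpha_1)+4\lambda,\qquad d(Y,Z)\leq h(\varphi_2,\pi/2-\alpha_2)+4\lambda$$
fails with probability at most $2\delta$. Let
$$F(x',y')=\big(k_1(x',\cdot)\otimes k_2(y',\cdot)\big)\big(\{(x,y):d(x,y)\leq\Omega(\alpha_1,\alpha_2,\varphi)+8\lambda\}\big).$$
By \eqref{E:split} we have $\int F\,dQ_\varphi\geq1-4\delta$. On the other hand, the ratio in the lemma equals $\iint F\,d\mu\,d\mu$. For $\varphi=\pi/2$ these two integrals coincide, and we are done.

For $\varphi<\pi/2$, Markov's inequality gives $Q_\varphi(F<1/2)\leq8\delta$. So for a set of $x'$ of measure at least $1/2$, the set $\{y':F(x',y')\geq1/2\}$ has $T_\varphi(x',\cdot)$-measure at least $1-16\delta\geq\delta$. By Lemma~\ref{L:spread}(b) with $\beta=0$, its $\mu$-measure is at least $\sin^n(\varphi-3\lambda)$. Integrating $F$ finishes the proof.
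\end{proof}

It remains to compare with the caps. In each of two cases we choose an extreme close pair in the model, and use it both to bound $N$ from above and to bound $N_M$ from below.

\medskip
\noindent\emph{Case 1: $\theta_1,\theta_2\leq\pi/2$.}
Describe a pair of points from the two caps by their angles $\alpha_1\leq\theta_1$ and $\alpha_2\leq\theta_2$ from the respective poles, and by the angle $\psi\in[0,\pi]$ between their equatorial projections. Their distance is $\Omega(\alpha_1,\alpha_2,\psi)$, which is nondecreasing and $1$-Lipschitz in $\psi$. If no such triple has $\Omega\leq\omega$, then $N=0$. Otherwise fix a triple with $\Omega\leq\omega$ for which $\psi$ is largest.

If $\psi+4\lambda\geq\pi/2$, then $\Omega(\alpha_1,\alpha_2,\pi/2)\leq\omega+4\lambda$. Lemma~\ref{L:count} gives
\begin{equation}\label{E:full}
N_M(A,B,\omega+12\lambda)\geq(1-4\delta)\mu(A)\mu(B)\geq(1-n^{-2})N(\theta_1,\theta_2,\omega).
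\end{equation}

Suppose instead that $\psi+4\lambda<\pi/2$. The equatorial directions of independent uniform points of the caps are independent and uniform on $\Sph^{n-1}$. By the maximality of $\psi$ and by \eqref{E:cap} on $\Sph^{n-1}$,
$$N(\theta_1,\theta_2,\omega)\leq\mu(A)\mu(B)\sin^{n-1}\psi .$$
Lemma~\ref{L:count} with $\varphi=\psi+4\lambda$, followed by \eqref{E:gain}, gives
$$N_M(A,B,\omega+12\lambda)\geq\tfrac14\mu(A)\mu(B)\sin^n(\psi+\lambda)\geq N(\theta_1,\theta_2,\omega).$$

\medskip
\noindent\emph{Case 2: one of the angles exceeds $\pi/2$.}
By symmetry we may take $\theta_1>\pi/2$. If $\omega\geq\pi/2-4\lambda$, then \eqref{E:full} follows from Lemma~\ref{L:count} with $\alpha_1=\varphi=\pi/2$ and $\alpha_2=0$, for which $\Omega=\pi/2$. So assume that $\omega<\pi/2-4\lambda$, and put
$$\theta'=\pi-\theta_1,\qquad\bar\theta=\min(\theta_2,\pi/2).$$

We begin with the model. Let $z$ be the pole of the second cap, so that the first cap is $\{x:\angle(x,z)\geq\theta'\}$. Fix a great circle $\Gamma$ through $z$. Consider the pairs $(x,y)$ with $x$ in the first cap, $y$ in the second cap and on $\Gamma$, and $\angle(x,y)\leq\omega$. If there are none, then $N=0$. Otherwise fix one for which the distance $\psi$ from $x$ to $\Gamma$ is largest, and note that $\psi\leq\omega$.

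The points within distance $\psi$ of a great circle have $\sigma$-measure $\sin^{n-1}\psi$. Every point of the second cap can be brought onto $\Gamma$ by a rotation fixing $z$. Hence
\begin{equation}\label{E:tube}
N(\theta_1,\theta_2,\omega)\leq\mu(B)\sin^{n-1}\psi .
\end{equation}
Let $\bar x$ be the point of $\Gamma$ nearest to $x$, and put $\beta_1=\min(\angle(\bar x,z),\pi/2)$. For all $p\in\Gamma$ we have $\cos\angle(x,p)=\cos\psi\cos\angle(\bar x,p)$. Apply this with $p=z$ and with $p=y$, noting that $\angle(\bar x,y)\geq(\beta_1-\bar\theta)_+$. In terms of the convex nondecreasing function $g(\beta)=h(\psi,\beta_+)$ on $(-\infty,\pi/2]$, the result is
\begin{equation}\label{E:witness}
\theta'\leq g(\beta_1),\qquad g(\beta_1-\bar\theta)\leq\omega .
\end{equation}

We now turn to $M$. Put $\varphi=\psi+4\lambda<\pi/2$, and let
$$S=\{y\in M:T_\varphi(y,M\setminus A)\geq2/3\}.$$
Since $\mu(M\setminus A)<1/2$, Markov's inequality gives $\mu(S)\leq3/4$. Define $\beta\in[0,\pi/2)$ by $\mu(S)=\sin^n\beta$. If $\beta>0$, apply Lemma~\ref{L:spread}(b) with $\nu=\mu_S$ and $E=M\setminus A$. As $\mu(E)=v(\theta')\leq\sin^n\theta'$, we get $h(\varphi,\beta)\leq\theta'+3\lambda$. By \eqref{E:witness} this implies
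$$g(\beta)\leq g(\beta_1)+3\lambda,$$
which also holds when $\beta=0$. If $\beta\geq\beta_1$, convexity shows that shifting both arguments to the left by $\bar\theta$ cannot increase the difference. If $\beta<\beta_1$, we use monotonicity. In either case
\begin{equation}\label{E:convex}
g(\beta-\bar\theta)\leq g(\beta_1-\bar\theta)+3\lambda\leq\omega+3\lambda .
\end{equation}

The effective angle of $S$ is at most $\beta+2\lambda$. Indeed, if $\beta+\lambda\leq\pi/2$, then \eqref{E:shift} and \eqref{E:cap} give $v(\beta+\lambda)\geq v(\beta)/\delta\geq\mu(S)$. Otherwise $v(\beta+2\lambda)\geq1-\delta\geq\mu(S)$.

Put $r=(\beta-\bar\theta)_++3\lambda$, and let $B_0$ be the set of $y\in B$ whose open $r$-ball lies in $S$. If $\mu(B_0)>\delta\mu(B)$, then by \eqref{E:shift} the effective angle of $B_0$ exceeds $(\bar\theta-\lambda)_+$. Proposition~\ref{P:LG} would then make the effective angle of $S$ exceed $\beta+2\lambda$. Therefore $\mu(B_0)\leq\delta\mu(B)$.

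For $y\in B\setminus B_0$, choose $y'\notin S$ with $d(y,y')<r$, and let $Z\sim T_\varphi(y',\cdot)$. Then $Z\in A$ with probability at least $1/3$. By Lemma~\ref{L:pyth}(b) and \eqref{E:convex}, with probability at least $1-\delta$,
$$d(y,Z)\leq h\big(\varphi,(\beta-\bar\theta)_+\big)+5\lambda\leq g(\beta-\bar\theta)+9\lambda\leq\omega+12\lambda .$$
Thus $A\cap\Ball(y,\omega+12\lambda)$ has $T_\varphi(y',\cdot)$-measure at least $1/3-\delta\geq\delta$. Lemma~\ref{L:spread}(b) for a point mass, followed by \eqref{E:gain}, gives
$$\mu\big(A\cap\Ball(y,\omega+12\lambda)\big)\geq\sin^n(\psi+\lambda)\geq4\sin^{n-1}\psi .$$
Integrating over $B\setminus B_0$ and using \eqref{E:tube}, we obtain
$$N_M(A,B,\omega+12\lambda)\geq N(\theta_1,\theta_2,\omega).$$
This completes the proof of Theorem~\ref{T:main}. \qed

\begin{proof}[Proof of Corollary~\ref{C:random}]
Suppose that the set
$$\{y:\mu(A\cap\Ball(y,\omega+2\eta_n))\leq(1-n^{-1})V\}$$
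has measure greater than $\delta\,v(\pi-\alpha)$. By \eqref{E:shift}, which holds for every $n\geq2$, it has a subset $B$ whose effective angle $\theta_2$ is positive and lies in $[\pi-\alpha-\lambda,\pi-\alpha]$.

Again by \eqref{E:shift}, at least a fraction $1-\delta$ of the points $y$ of $\SCap(-z_0,\theta_2)$ satisfy $\alpha\leq\angle(y,z_0)\leq\alpha+2\lambda$. For such $y$, the cap $\SCap(y,\omega+2\lambda)$ contains a cap of angle $\omega$ whose pole is at angle $\alpha$ from $z_0$. Hence
$$N(\theta,\theta_2,\omega+2\lambda)\geq(1-\delta)\mu(B)V .$$
Since $2\lambda\leq\eta_n$, Theorem~\ref{T:main} gives
$$N_M(A,B,\omega+2\eta_n)\geq(1-n^{-2})(1-n^{-3})\mu(B)V>(1-n^{-1})\mu(B)V .$$
This contradicts the choice of $B$.
\end{proof}

\end{document}
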